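# Estimation of Treatment Effects Under an Unknown Mixing Time via Multiscale Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Two kinds of experiment are commonly used to measure the global average treatment effect (GATE) in a nonstationary Markovian system. A switchback is accurate if its interval is matched in advance to the mixing time $H$. A Bernoulli test analyzed by the truncated policy gradient (TPG) estimator can be tuned afterwards, but its variance is quadratic in $H$ and its bias need not vanish. We construct one design that has both advantages. Suppose treatment changes each transition by at most $\kappa/H$ in total variation, where $\kappa\ge1$. Our design does not depend on $H$, and over $T$ periods it estimates the GATE with mean squared error $O(\sqrt\kappa\,H\log^3T/T)$ for every $H$. For $\kappa$ up to a small power of $T$, this rate is optimal among all designs fixed before the experiment, including its logarithmic factors. We also characterize the joint choice of design and truncation size for first-order estimators. Up to constants, variances $v_k/T$ are simultaneously attainable across truncation sizes $k\le T^{1/14}$ if and only if $\sum_k1/v_k\le1$.

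## 1 Introduction

An experiment on a marketplace or a service system changes the state in which later users find it. The effect of a launch therefore includes carryover, whose duration is rarely known when the experiment is planned. Demand, weather and other outside conditions also shift while the experiment runs. This paper asks how much accuracy must be given up if the experiment is to be planned without knowing the duration of carryover.

We work in the model of Johari, Peng and Xing (2025). A single trajectory is observed for $T$ periods, and its transition kernels may change arbitrarily with time. The system forgets its state in about $H$ periods. Treatment changes a transition by at most $\delta$, so $\kappa=\delta H$ bounds its cumulative effect on the state distribution. Three methods that do not use the state are available.

- **Truncated policy gradients.** Johari, Peng and Xing run a Bernoulli test and credit each assignment with the current and next $k$ rewards. The truncation size $k$ can be chosen afterwards. The variance is of order $k^2/T$, and the bias bound contains a Taylor error $\kappa^2$ that does not decrease with $T$.
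- **Importance weighting.** Weighting recent histories is consistent under a Bernoulli test. However, its error decays as a power of $T$ whose exponent is of order $1/H$ (Hu and Wager 2023, for stationary systems).
- **Switchbacks.** Intervals of length about $H\log T$ give nearly parametric accuracy (Hu and Wager 2022). The interval must be fixed before any data are seen.

Johari, Peng and Xing leave open how the switching interval and the truncation size should be chosen together. Our answer is to use all intervals at once. We place randomly labeled blocks of every length on the time axis and let short blocks interrupt long ones. The interruptions ensure that no long stretch of time lacks short experiments. They also contaminate the long blocks. We therefore randomize the rate of interruption within each block and extrapolate that rate to zero.

This approach gives three results.

- **Estimation of the GATE.** One design serves every mixing time and removes the Taylor error. When $\kappa\le1$, which is the range where the TPG bound is informative, the design depends only on $T$.
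- **Optimality.** A matching lower bound holds for every design fixed in advance and every estimator. It applies even to systems with four fully observed states.
- **The co-design frontier.** If a Taylor error of order $\kappa^2$ is acceptable, a single inequality describes all attainable trade-offs among truncation sizes.

The table compares guarantees for $\kappa\le1$ and rewards in $[-1,1]$, omitting constants.

| Method | Design uses $H$ | Mean squared error |
|---|---|---|
| Tuned switchback | yes | $H\log T/T$ |
| Bernoulli test with TPG | no | $\kappa^4+H^2\log^2T/T$ |
| Multiscale, first order (Theorem 2) | no | $\kappa^4+H\log^2T/T$ |
| Multiscale, extrapolated (Theorem 1) | no | $H\log^3T/T$ |

### 1.1 Related Literature

**Policy gradients and Markovian interference.** TPG extends the differences-in-Q estimator of Farias et al. (2022), who also develop higher-order corrections for stationary systems. *Augmented Truncated Policy Gradients for Quickback Experiments* (2026) reduces the variance of TPG with predictive baselines and leaves its bias unchanged. These papers take the Bernoulli design as given.

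**Switchback design.** Bojinov, Simchi-Levi and Zhao (2023) optimize switchbacks for a given finite carryover horizon. Hu (2026) improves their worst-case error using random durations and a spectral criterion. Guo and Liang (2026) optimize Markov switching designs. Hu and Wager (2022) treat geometric mixing with a known mixing time, and we borrow their use of burn-in periods. Our criterion differs from these in asking one design to perform well at every time scale.

**Multiscale constructions.** Inputs with a $1/f$ spectrum, which spread their energy evenly across scales, are known to be robust in linear system identification (Rojas et al. 2007). Our overlapping blocks resemble Matheron's dead-leaves model. The trend in our lower bound is related to the multiscale random walk of Dekel et al. (2014).

**Extrapolation.** Cortez, Eichhorn and Yu (2022) estimate total effects by polynomial extrapolation in the treatment probability. Extrapolating a deliberately varied contamination level to zero is Richardson's idea, used for example by Temme, Bravyi and Gambetta (2017). Peaked polynomials with controlled coefficients, which we need in the lower bound, play a similar role in population recovery (Polyanskiy, Suresh and Wu 2017).

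### 1.2 Organization

Section 2 gives the model. Section 3 defines the design and states the main theorems. Sections 4 and 5 analyze the first-order and extrapolated estimators, and Section 6 develops the lower bound. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Throughout, $T\ge3$, $L=\log T$ and $[T]=\{1,\dots,T\}$. Time intervals are sets of integers. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.2 A dynamic model of treatment

An *environment* consists of a finite state space, an initial distribution, kernels $P_0^t,P_1^t$, and reward distributions. Given the past, the state $X_t$ and the assignment $Z_t\in\{0,1\}$, the next state has law $P^t_{Z_t}(X_t,\cdot)$. The reward $Y_t\in[-M,M]$ is drawn independently from a law that depends only on $(X_t,Z_t)$, with mean $r_{Z_t}(X_t)$.

**Assumption 1 (Mixing).** For all $t,z$ and all distributions $f,f'$, we have $\|fP_z^t-f'P_z^t\|_{\rm TV}\le\gamma\|f-f'\|_{\rm TV}$.

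**Assumption 2 (Kernel deviation).** For all $t,x$, we have $\|P_1^t(x,\cdot)-P_0^t(x,\cdot)\|_{\rm TV}\le\delta$.

For $H\ge1$ and $\kappa\ge0$, let $\mathcal M(H,\kappa)$ be the set of environments satisfying these assumptions with
$$\gamma=1-1/H,\qquad \delta=\min\{1,\kappa/H\}.$$
Nothing relates the kernels at different times.

### 2.3 Estimand and experimental design

Let $\tau_t$ be the mean of $Y_t$ when every period is treated, minus its mean when none is. The GATE is $\tau=T^{-1}\sum_t\tau_t$.

A *design* $\mathcal D$ is the law of a random seed $\omega$ that determines $Z_1,\dots,Z_T$ and is independent of the system's noise. Thus assignments may be arbitrarily dependent, but they do not react to outcomes. An *estimator* is any function of $\omega$ and $(X_t,Z_t,Y_t)_{t\le T}$. Define
$$R(\mathcal D;H,\kappa)=\inf_{\widehat\tau}\ \sup_{\mathcal M(H,\kappa)}\mathbb E(\widehat\tau-\tau)^2 .$$
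The estimator in this infimum may depend on $H$. Lower bounds on $R$ therefore measure the cost of the design alone.

## 3 Estimation under an unknown mixing time

**The multiscale design.** The parameters are:

- probabilities $p_0,\dots,p_J>0$ with $\sum_jp_j\le1/8$;
- a background rate $\beta\in(0,1]$;
- a finitely supported law $q$ on $(0,1]$.

Put $k_j=4^j$. The *blocks of scale $j$* are the intervals $I=(ik_j,(i+4)k_j]$ for $i\ge0$. Assignments are generated in three steps.

1. Each block independently receives a coin $\chi_I\sim\mathrm{Bernoulli}(p_j)$, a uniform variable $U_I\in[0,1]$, a fair *label* $A_I\in\{\pm1\}$ and an *intensity* $\rho_I\sim q$. Dummy blocks with $i=-3,-2,-1$ receive only a coin. A block is *eligible* if its coin is $1$ and the three preceding coins of its scale are $0$. This has probability $e_j=p_j(1-p_j)^3\ge p_j/2$. Eligible blocks of one scale are disjoint.
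2. Scales are processed from largest to smallest. The *host* of $I$ is the shortest active block of larger scale that contains the first period of $I$. Let $\lambda_I$ be the host's intensity, or $\beta$ if there is no host. Then $I$ is *active* if it is eligible and $U_I\le\lambda_I$.
3. The sign $\sigma_t=2Z_t-1$ is the label of the shortest active block containing $t$. If there is none, $Z_t$ is an independent fair coin.

**The estimator.** Let $I^\circ$ be the last quarter of $I$, intersected with $[T]$. For a weight function $w$ on the support of $q$, set
$$\widehat\tau_j=\frac1T\sum_{I\text{ active of scale }j}\frac{2A_I\,w(\rho_I)}{e_j\lambda_I}\sum_{t\in I^\circ}Y_t.\tag{1}$$
Like TPG, this multiplies a randomization score by a truncated sum of rewards, and it does not use the state.

**Theorem 1 (Optimal rate for an unknown mixing time).**

*(a) Let $1\le\kappa\le T$. There are a multiscale design $\mathcal D$ with $J=\lceil\log_4T\rceil$ and a weight $w$, both depending only on $(T,\kappa)$, with the following property. For every $H\ge1$, every environment in $\mathcal M(H,\kappa)$ and every scale with $k_j\ge HL$,*
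$$\mathbb E(\widehat\tau_j-\tau)^2\le s_j^2:=CM^2\sqrt\kappa\,k_jL^2/T.\tag{2}$$
*Consequently, for all $H\ge1$,*
$$R(\mathcal D;H,\kappa)\le CM^2\,\frac{\sqrt\kappa\,H\log^3T}{T}.$$

*(b) Fix $\kappa_0>0$. Let $T$ be sufficiently large in terms of $\kappa_0$, and let $\kappa_0\le\kappa\le T^{1/300}$. For every design $\mathcal D$ there is an $H\in[1,T^{1/4}]$ such that*
$$R(\mathcal D;H,\kappa)\ge cM^2\,\frac{\sqrt\kappa\,H\log^3T}{T}.$$

The design for $\kappa=1$ covers all smaller $\kappa$. Hence the optimal simultaneous rate is $H\log^3T/T$ for every fixed $\kappa>0$. This design stays close to an ordinary A/B test: each period is assigned by its own fair coin with probability at least $1-1/(10L)$.

The scale can be selected from the data by the method of Lepski (1991).

**Corollary 1 (Choice of scale).** *Fix $\alpha\in(0,1)$. Under the design of Theorem 1(a), form the intervals $\widehat\tau_j\pm s_j\sqrt{(J+1)/\alpha}$. Take the smallest $j$ for which the intervals of scales $j,\dots,J$ intersect, and let $\widehat\tau$ be the midpoint of that intersection. For every $H\le T/L$ and every environment in $\mathcal M(H,\kappa)$, with probability at least $1-\alpha$,*
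$$(\widehat\tau-\tau)^2\le CM^2\sqrt\kappa\,HL^4/(\alpha T).$$

We next consider estimators that, like TPG, accept a Taylor error. A *profile* is a sequence $1\le v_1\le\dots\le v_K$. A design *attains* the profile with constant $C_0\ge1$ if there are estimators $\widetilde\tau_1,\dots,\widetilde\tau_K$ such that, for all $H,\kappa$ and all environments in $\mathcal M(H,\kappa)$,
$$\big(\mathbb E(\widetilde\tau_k-\tau)^2\big)^{1/2}\le C_0M\Big(\gamma^k+\kappa^2+\sqrt{v_k/T}\Big),\qquad k\le K.\tag{3}$$
The three terms are the mixing bias, the Taylor error and the sampling error. By Theorem 1 of Johari, Peng and Xing (2025), the Bernoulli design attains $v_k=k^2$, using TPG clipped to $[-2M,2M]$.

**Theorem 2 (The co-design frontier).**

*(a) If $\sum_{k\le K}1/v_k\le1$, then a multiscale design attains the profile with an absolute constant.*

*(b) If $K\le T^{1/14}$ and some design attains the profile with constant $C_0$, then $\sum_{k\le K}1/v_k\le CC_0^2$. If that design is Bernoulli$(1/2)$, then also $v_k\ge ck^2/C_0^2$ for all $k\le K$.*

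The condition has the form of Kraft's inequality: the precisions $1/v_k$ share a fixed budget. The profile $k^2$ spends nearly all of it on small $k$, and no choice of estimator changes this under a Bernoulli test. An even split across scales gives $v_k\asymp k\log(2K)$. No design attains $v_k=k$ with a constant independent of $K$.

## 4 The first-order estimator

Take $\beta=1$ and $\rho_I\equiv1$, so that every eligible block is active. A period late in an active block of scale $j$ then escapes interruption with probability
$$\pi_j=\prod_{i<j}(1-4e_i)\ge1/2.$$
Interruptions shrink the linear response to the label by this known factor. Symmetry of the labels cancels the quadratic response.

**Proposition 1.** *With these parameters and $w\equiv1/\pi_j$, every environment in $\mathcal M(H,\kappa)$ satisfies*
$$\big(\mathbb E(\widehat\tau_j-\tau)^2\big)^{1/2}\le CM\Big(\gamma^{k_j}+\kappa^2+\sqrt{k_j/(p_jT)}\Big).$$

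The budget in Theorem 2(a) is the constraint $\sum_jp_j\le1/8$.

## 5 Estimation via extrapolation

A block of intensity zero would end with a long run of pure treatment or pure control. It would also shut out shorter experiments. Under nonstationarity, data from other times cannot replace them. We therefore keep intensities positive and recover the value at zero by extrapolation.

Call $w$ a *weight of order $m$* if $\mathbb E_q|w|\le2$ and $\mathbb E_q[w(\rho)P(\rho)]=P(0)$ for every polynomial $P$ of degree at most $m$. For any weight, define the variance factor
$$V=\mathbb E_q[w^2]\,\big(\beta^{-1}+\beta\,\mathbb E_q[\rho^{-1}]\big).$$

**Proposition 2.** *Let $w$ have order $m$. For every environment in $\mathcal M(H,\kappa)$, every integer $1\le\ell\le k_j$ and every $s\in(0,1]$,*
$$\big(\mathbb E(\widehat\tau_j-\tau)^2\big)^{1/2}\le CM\Big(\gamma^\ell+s^{-1}e^{(1+\ell\delta)s^2-ms}+\sqrt{Vk_j/(p_jT)}\Big).$$

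A long block may contain many interruptions. However, only about $\ell\delta$ of the last $\ell$ assignments influence a given reward. The mean reward is therefore well approximated by a polynomial in the intensity whose degree does not grow with the block length. Order $m\asymp\sqrt\kappa L$ suffices, and Chebyshev nodes provide such a weight with all intensities at least $1/(4m^2)$. Then $V\le C(\beta^{-1}+\beta m^2)$, which is $O(m)$ for $\beta\asymp1/m$.

**Remark 1 (A design that depends only on $T$).** The bound on $\kappa$ can also be chosen after the experiment. Let $q$ be the mixture of the laws in Lemma 2 for the orders $2^i\lceil5L\rceil$, $0\le i\le J$, with mixing weights proportional to $4^{-i}$. Take $\beta=L^{-3/2}$. Then $\mathbb E_q[\rho^{-1}]\le CL^3$. Multiplying the $i$th weight by the density of its component relative to $q$ preserves its order and gives $\mathbb E_q[w^2]\le C4^i$. The proof of Theorem 1(a), with the least $i$ such that $4^i\ge\kappa$, now gives
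$$R(\mathcal D;H,\kappa)\le CM^2(1+\kappa)HL^{7/2}/T\qquad\text{for all }H\ge1,\ \kappa\le T.$$

## 6 Lower bounds for arbitrary designs

Let $T_0$ be the largest power of two not exceeding $T$. For a dyadic interval $Q\subseteq(0,T_0]$, let $\theta_Q$ be the fraction of its periods assigned to control, and let $Q^+$ be its dyadic parent. Fix a function $\varphi:[0,1]\to[0,1]$. For a dyadic interval $G$ and a power of two $n<|G|$, define
$$\mathcal E_n(G)=\sum_{Q\subsetneq G,\ |Q|\ge n}\Big(\frac n{|Q|}\Big)^{1/2}\frac{|Q|}{|G|}\big(\varphi(\theta_Q)-\varphi(\theta_{Q^+})\big)^2 ,$$
where the sum is over dyadic $Q$. This measures how much the design varies near scale $n$, as seen through the response curve $\varphi$.

**Definition 1.** The function $\varphi$ is *$(n,\delta,a)$-realizable*, with $a>0$, if there is a random vector $(\varsigma,\delta_1,\dots,\delta_n)\in[-1,1]\times[0,\delta]^n$ such that
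$$a\,\varphi\Big(\frac1n\sum_u(1-z_u)\Big)=\mathbb E\Big[\varsigma\prod_u(1-\delta_u)^{1-z_u}\Big]\qquad\text{for all }z\in\{0,1\}^n .$$

**Proposition 3.** *Let $H>1$, and let $n,N$ be powers of two with $2n\le N\le T_0$. Suppose $\varphi$ is $(n,\delta,a)$-realizable and $|\varphi(0)-\varphi(1)|\ge1/2$. For every design,*
$$\frac{R(\mathcal D;H,\kappa)}{M^2}+\frac1T\ \ge\ \frac{cn}T\,\mathbb E\Big[\frac1{\mathcal E_n(G)+\zeta}\Big],\qquad \zeta=\Big(\frac nN\Big)^{1/2}+\frac{n^3}{Na^2\gamma^{4n}}.$$
*The expectation is over the design and an independent, uniformly chosen dyadic interval $G\subseteq(0,T_0]$ of length $N$.*

**Proof sketch of the lower bounds.** Along nested dyadic intervals, $\theta_Q$ is a bounded martingale. The total variation available across scales is therefore limited, which gives Theorem 2(b).

For Theorem 1(b), we apply Proposition 3 twice. A response curve peaked at zero forces a design that is accurate for large $H$ to contain many long, almost purely treated intervals. A linear response shows that those intervals are costly for small $H$. Multiplying the two inequalities eliminates the design.

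## 7 Conclusion

When the cumulative kernel deviation is bounded, the switching interval need not be chosen in advance. One multiscale design estimates the GATE at every mixing time, within a factor $\log^2T$ of the guarantee for a tuned switchback, and its rate is optimal.

The lower bounds do not cover designs that react to outcomes. They are also proved only for $\kappa$ and $K$ up to small powers of $T$, which we have not optimized. The upper bounds are nonasymptotic, but their constants are large and we have not studied the design numerically.

## Appendix A. Notation and Technical Lemmas

### A.1 Conditioning on a block

For an integer $t$, let $\mathcal F_t$ be generated by:

- the variables of all blocks, including dummy blocks, whose first period is at most $t$;
- $(Z_u,Y_u)_{u\le t}$ and $(X_u)_{u\le t+1}$.

Fix a block $I=(t_0,t_0+4k]$ of scale $j$, where $k=k_j$. Let $\mathcal G_I$ be generated by $\mathcal F_{t_0}$, $\chi_I$, $U_I$ and the variables of all blocks of larger scale.

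Whether a block is active depends only on blocks that start no later than it does. Hence $\mathcal G_I$ determines $\lambda_I$, whether $I$ is active, and the activity, label and intensity of each block starting before $I$. The pair $(A_I,\rho_I)$ and the variables of shorter blocks starting in $I$ are independent of $\mathcal G_I$. If $I$ is active, the host of each such shorter block is either $I$ or a block shorter than $I$.

For $t\in I^\circ$ and $1\le\ell\le k$, let $W=[t-\ell,t]\subset(t_0+2k,t_0+4k]$. Fix a state $x_0$. Let $g(z)$ be the mean reward at time $t$ when $X_{t-\ell}=x_0$ and the assignments on $W$ are $z$. Assumption 1 gives
$$\big|\mathbb E[Y_t\mid\mathcal G_I,\omega]-g(Z_W)\big|\le2M\gamma^\ell,\qquad|\tau_t-g(\mathbf 1)+g(\mathbf 0)|\le4M\gamma^\ell.\tag{4}$$

### A.2 Lemmas

**Lemma 1.** *The expected number of active blocks containing any given period is at most $\beta$. Suppose further that $\mathbb E_q[w^2]\ge1$ and that, for every block $I$ of scale $j$ and every $t\in I^\circ$,*
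$$\big|\mathbb E[2A_Iw(\rho_I)Y_t\mid\mathcal G_I]-\tau_t\big|\le b\quad\text{on the event that }I\text{ is active}.\tag{5}$$
*Then $(\mathbb E(\widehat\tau_j-\tau)^2)^{1/2}\le b+CM\sqrt{Vk_j/(p_jT)}$.*

**Lemma 2.** *For each integer $m\ge1$ there are a finitely supported law $q$ on $[1/(4m^2),1]$ and a weight $w$ of order $m$ with $|w|\le2$.*

**Lemma 3.** *Sums over $n$ below run over powers of two less than $|G|$.*

*(a) The function $\varphi(\theta)=\theta$ is $(n,\delta,\delta/2)$-realizable, and $\sum_n\mathcal E_n(G)\le4\theta_G(1-\theta_G)$.*

*(b) Let $\kappa>0$ and let $m\ge1$ be an integer. Put $d=\kappa m^2$ and $\psi(\theta)=1/(1+d\theta)$. There is a function $\varphi$ with $\varphi(0)=1$ and $\varphi(1)\le C/d$ that is $(n,\delta,c\,81^{-m})$-realizable whenever $n\delta\ge2m\kappa$. For every power of two $n_0<|G|$, it satisfies*
$$\sum_{n\ge n_0}\mathcal E_n(G)\le C\sum_{Q\subset G,\ |Q|=n_0}\frac{|Q|}{|G|}\,\psi(\theta_Q).$$

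We also use Bernstein's approximation theorem (Trefethen 2013, Theorem 8.2), rescaled to $[0,1]$. If $F$ is analytic and $|F|\le B$ on the ellipse $\{\rho\in\mathbb C:|\rho|+|1-\rho|\le\cosh s\}$, then some polynomial $P$ of degree at most $m$ satisfies
$$\sup_{[0,1]}|F-P|\le\frac{2Be^{-ms}}{e^s-1}.\tag{6}$$

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 1

**Upper bound.** Take $p_j=1/(8(J+1))$, $m=\lceil5\sqrt\kappa L\rceil$ and $\beta=1/(2m)$. Let $q$ and $w$ be given by Lemma 2, so that $V\le16m$.

Apply Proposition 2 with $\ell=\lceil HL\rceil$ and $s=\kappa^{-1/2}$. Then $\gamma^\ell\le1/T$ and $\ell\delta\le2\kappa L$. The extrapolation term is therefore at most
$$\sqrt\kappa\,e^{3L-5L}\le T^{-3/2}.$$
Since $V/p_j\le C\sqrt\kappa L^2$, this proves (2).

If $HL\le T$, there is a scale with $HL\le k_j\le4HL$, which gives the bound on $R$. Otherwise the estimator $0$ satisfies that bound.

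**Lower bound.** Take $M=1$ and $\varepsilon=10^{-3}$. All estimates below hold for $T$ large in terms of $\kappa_0$. Put
$$m=\lfloor\varepsilon L/2\rfloor,\qquad d=\kappa m^2,\qquad\psi(\theta)=1/(1+d\theta),\qquad\zeta_0=T^{-1/20}.$$
Then $d$ exceeds any given absolute constant, and $L\zeta_0\le1/(1+d)$.

For each power of two $n\in[T^{1/200},T^{1/4}]$, let $H_n=n/(\varepsilon L)$. The class $\mathcal M(H_n,\kappa)$ has
$$n\delta=\kappa\varepsilon L\ge\max\{2,2m\kappa\},\qquad\gamma^{4n}\ge T^{-8\varepsilon}.$$
Define $\Gamma=1+\max_nTR(\mathcal D;H_n,\kappa)/n$. Whenever Proposition 3 applies at one of these $n$ with $\zeta\le\zeta_0$, it gives
$$\mathbb E\big[1/(\mathcal E_n(G)+\zeta_0)\big]\le C\Gamma.\tag{7}$$
Let $N_*$ be the power of two in $[T^{1/8},2T^{1/8})$. Let $\Psi=\mathbb E\,\psi(\theta_Q)$ for a uniformly chosen dyadic interval $Q$ of length $N_*$. Note that $\Psi\ge1/(1+d)\ge L\zeta_0$.

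*Long mixing times.* Take $N_*\le n\le T^{1/4}$, $N=T_0$, and $\varphi$ from Lemma 3(b). Since $81^{2m}\le T^{5\varepsilon}$,
$$\zeta\le C\big(T^{-3/8}+T^{-1/4+13\varepsilon}\big)\le\zeta_0.$$
By (7) and Jensen's inequality, $\mathbb E\,\mathcal E_n(G)+\zeta_0\ge c/\Gamma$. The number of these $n$ is between $cL$ and $L$. Summing over them and using Lemma 3(b) with $n_0=N_*$ gives
$$\Gamma\,\Psi\ge cL.\tag{8}$$

*Short mixing times.* Take $T^{1/200}\le n\le T^{1/100}$, $N=N_*$ and $\varphi(\theta)=\theta$. Now $a=\delta/2\ge1/n$, so
$$\zeta\le(n/N_*)^{1/2}+n^5T^{8\varepsilon}/N_*\le T^{-0.057}+T^{-0.067}\le\zeta_0.$$
Again the number of these $n$ is between $cL$ and $L$. By Lemma 3(a), every $G$ of length $N_*$ satisfies
$$\sum_n\big(\mathcal E_n(G)+\zeta_0\big)\le4\theta_G+\frac1d\le\frac4{d\,\psi(\theta_G)}.$$
Cauchy–Schwarz gives $\sum_n1/(\mathcal E_n(G)+\zeta_0)\ge cL^2d\,\psi(\theta_G)$. Taking expectations and using (7),
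$$\Gamma\ge cLd\,\Psi.\tag{9}$$

Multiplying (8) and (9) yields $\Gamma^2\ge cL^2d$, so $\Gamma\ge c\sqrt\kappa L^2$. This exceeds $2$ for large $T$. Hence some $n$ has $R(\mathcal D;H_n,\kappa)\ge c\sqrt\kappa L^2n/T$. Substituting $n=\varepsilon H_nL$ completes the proof. ∎

### B.2 Proof of Corollary 1

Let $j_*$ be the first scale with $k_{j_*}\ge HL$. By (2), Markov's inequality and a union bound, with probability at least $1-\alpha$ every interval of scale $j\ge j_*$ contains $\tau$. On that event the selected scale is at most $j_*$. Thus $\widehat\tau$ and $\tau$ both lie in the interval of scale $j_*$. Its squared length is $4s_{j_*}^2(J+1)/\alpha$, and $k_{j_*}\le4HL$. ∎

### B.3 Proof of Theorem 2

**(a)** Let $J=\lceil\log_4K\rceil$, $u_j=\lceil4^{j-1}\rceil$ and $p_j=u_j/(16v_{u_j})$. For $j\ge2$, monotonicity of the profile gives
$$\frac{u_j}{v_{u_j}}\le\frac43\sum_{u_{j-1}<k\le u_j}\frac1{v_k}.$$
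Since $u_0=u_1=1$, it follows that $\sum_ju_j/v_{u_j}\le2$, so $\sum_jp_j\le1/8$.

Given $k\le K$, use the first-order estimator of scale $j=\lceil\log_4k\rceil$. Then $u_j\le k\le k_j$ and $k_j/p_j\le64v_k$. Proposition 1 gives (3).

**(b)** Take $M=1$. For a power of two $n$ with $k=48n\le K$, choose $\gamma=T^{-1/(2k)}$ and $\kappa=T^{-1/4}$. Then (3) gives $R\le9C_0^2v_k/T$.

Apply Proposition 3 with $N=T_0$ and $\varphi(\theta)=\theta$. We have $1-\gamma\ge1/(2k)$, so $a\ge T^{-1/4}/(4k)$. Also $\gamma^{4n}=T^{-1/24}$. Since $n\le T^{1/14}$,
$$\zeta\le(2n/T)^{1/2}+Cn^5T^{-11/24}\le C/n.$$
Jensen's inequality now gives
$$n/v_{48n}\le CC_0^2\big(\mathbb E\,\mathcal E_n(G)+1/n\big).\tag{10}$$
By Lemma 3(a), the right sides sum over $n$ to at most $CC_0^2$. The terms with $48n\le k<96n$ contribute at most $48n/v_{48n}$ to $\sum_k1/v_k$, and those with $k<48$ contribute at most $48$. This proves the first claim.

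Under the Bernoulli design, $\mathbb E(\theta_Q-\theta_{Q^+})^2=1/(8|Q|)$, so $\mathbb E\,\mathcal E_n(G)\le1/n$. The second claim follows from (10), monotonicity and $v_k\ge1$. ∎

## Appendix C. Proof of Propositions

### C.1 Proof of Proposition 1

Use the notation of Appendix A.1 with $\ell=k$. Condition on $\mathcal G_I$, with $I$ active.

A shorter block that meets $W$ has length at most $k$, so it and its three predecessors start inside $I$. Each $u\in W$ lies in four blocks of scale $i<j$, whose eligibility events are disjoint. Scales are independent, so $u$ is uninterrupted with probability $\pi_j$. Otherwise $\sigma_u$ is a fair label independent of $A_I$. Hence
$$\mathbb E[A_I\sigma_u\mid\mathcal G_I]=\pi_j.$$
Moreover, $(A_I,\sigma_W)$ and $(-A_I,-\sigma_W)$ have the same conditional law.

Write $P_z^u=\bar P^u+\sigma\Delta^u$ and $r_z=\bar r+\sigma\tilde r$, where $\sigma=2z-1$. Multiplication by $\Delta^u$ sends a row vector $f$ to a vector of total mass zero and $\ell_1$ norm at most $\delta\|f\|_1$. Multiplication by $\bar P^u$ contracts vectors of mass zero by $\gamma$.

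As in the bias analysis of Johari, Peng and Xing (2025), expand the state distribution at time $t$, started from $x_0$ at time $t-k$, as $\nu_0+\nu_1(\sigma)+\nu_2(\sigma)$. Here $\nu_0$ is constant and $\nu_1$ is linear. The remainder $\nu_2$ collects all products with at least two factors $\Delta$.

Group those products by the positions $u<v$ of their last two such factors. The factors before $u$ then sum to a probability vector, so
$$\|\nu_2(\sigma)\|_1\le\sum_{u<v<t}\delta^2\gamma^{v-u-1}\gamma^{t-v-1}\le\kappa^2.$$
Thus $g$ is the sum of three terms:

- the even function $\nu_0\bar r+\sigma_t\nu_1(\sigma)\tilde r$;
- the linear function $g_1(\sigma)=\sigma_t\nu_0\tilde r+\nu_1(\sigma)\bar r$;
- a remainder bounded by $M\kappa^2$.

The even function is uncorrelated with $A_I$. Therefore $\mathbb E[2A_Ig(Z_W)/\pi_j\mid\mathcal G_I]$ is within $4M\kappa^2$ of $2g_1(\mathbf 1)$, and $g(\mathbf 1)-g(\mathbf 0)$ is within $2M\kappa^2$ of the same number. By (4), condition (5) holds with $b=12M\gamma^k+6M\kappa^2$. Since $V\le8$, Lemma 1 finishes the proof. ∎

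### C.2 Proof of Proposition 2

Condition on $\mathcal G_I$, with $I$ active. For $\rho\in[0,1]$, let $F_\pm(\rho)$ be the mean of $g(Z_W)$ when the design is completed with $A_I=\pm1$ and $\rho_I=\rho$. Put
$$h_i=\sum_{i'<i}4k_{i'}<4k_i/3.$$

**The value at zero.** If $\rho=0$, almost surely no block hosted by $I$ is active. Take any active shorter block that starts in $I$, and follow its chain of hosts. The chain must reach a block that is shorter than $I$ and starts before $I$. The blocks in the chain have distinct scales, and consecutive ones overlap. They therefore end by time $t_0+h_j<t_0+2k$, and none meets $W$. Hence
$$F_+(0)=g(\mathbf 1),\qquad F_-(0)=g(\mathbf 0).$$

**Few assignments matter.** By Assumption 2, corresponding rows of $P_0^u$ and $P_1^u$ have a common part of mass $1-\delta$. So we can write
$$P_z^u=(1-\delta)\tilde P^u+\delta\tilde P_z^u$$
with stochastic matrices $\tilde P^u,\tilde P_z^u$.

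Let $D$ consist of $t$ and a random subset of $W\setminus\{t\}$ that contains each period independently with probability $\delta$. Expanding the product of kernels gives $g(z)=\mathbb E_D\,g_D(z)$, where $|g_D|\le M$ and $g_D$ depends only on $z_D$.

**Few blocks matter.** Fix $D$. Let $\mathcal N$ consist of the blocks of each scale $i<j$ that start in $I$ and meet $[u-h_i,u]$ for some $u\in D$. Since $h_i+4k_i<6k_i$, there are at most $6|D|$ of them at each scale.

The first period of such a block lies in $[u-h_{i+1},u]$. Any block of scale strictly between $i$ and $j$ that contains this period is therefore in $\mathcal N$ or starts before $I$. Consequently $Z_D$ is determined by $\mathcal G_I$, $A_I$, $\rho$, the coins, and the other variables of the blocks in $\mathcal N$.

**A bound in the complex plane.** Condition also on all coins, and reveal the eligible blocks of $\mathcal N$ from long to short. Each is active with probability $\rho$ if its host is $I$. Otherwise it is active with an already revealed probability in $[0,1]$. Its label and intensity have fixed laws.

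The probability of each complete outcome is thus a polynomial in $\rho$. For complex $\rho$, the moduli of the branching weights at each step sum to at most $1+x$, where
$$x=|\rho|+|1-\rho|-1\ge0.$$
The number of steps is at most the number of blocks in $\mathcal N$ whose coin is $1$. Averaging over these independent coins, the mean of $g_D(Z_W)$ is a polynomial in $\rho$ of modulus at most
$$M\prod_{i<j}(1+p_ix)^{6|D|}\le Me^{x|D|}.$$

On the ellipse $|\rho|+|1-\rho|\le\cosh s$ with $s\le1$, we have $x\le0.55s^2$, and hence $x\le e^x-1\le s^2$. Averaging over $D$ gives
$$|F_\pm(\rho)|\le Me^x\big(1+\delta(e^x-1)\big)^\ell\le Me^{(1+\ell\delta)s^2}.$$

**Extrapolation.** Apply (6). Since $w$ has order $m$,
$$\big|\mathbb E_q[wF_\pm]-F_\pm(0)\big|\le6Ms^{-1}e^{(1+\ell\delta)s^2-ms}.$$
Also $\mathbb E[2A_Iw(\rho_I)g(Z_W)\mid\mathcal G_I]=\mathbb E_q[w(F_+-F_-)]$. By (4), condition (5) holds with
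$$b=12M\big(\gamma^\ell+s^{-1}e^{(1+\ell\delta)s^2-ms}\big).$$
Finally $\mathbb E_q[w^2]\ge(\mathbb E_qw)^2=1$, so Lemma 1 applies. ∎

### C.3 Proof of Proposition 3

Take $M=1$. We construct a prior on environments, independent of $\omega$, and bound its Bayes risk.

**The environments.** The state is $(B_t,Y_t)\in\{\pm1\}^2$, and the reward is its second coordinate. Split $(0,T_0]$ into *rounds* of length $2n$.

At the first period of a round, $B_t$ is drawn afresh with a prescribed mean. Within a round, $B_{t+1}$ is copied from $B_t$ with probability $\gamma(1-\delta_t)^{1-Z_t}$, and is otherwise a fresh fair sign. Here $\delta_t\in[0,\delta]$, and $\delta_t=0$ in the second half of the round. At each time, the environment prescribes either that $Y_t$ is a given constant or that $Y_t=B_t$. After $T_0$ the state is $(1,1)$.

Any two rows of a kernel are within $\gamma$ in total variation, and changing the assignment moves a row by at most $\delta$. All these environments therefore belong to $\mathcal M(H,\kappa)$.

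**The prior.** For each dyadic $G$ of length $N$, draw $\xi'_G$. For each dyadic $Q\subseteq G$ with $|Q|\ge n$, draw $\xi_Q$. These variables are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Put
$$\eta=a\gamma^{2n}/n,\qquad h_G=\eta\,\xi'_G,\qquad\alpha_Q=\tfrac17(n/|Q|)^{1/4}.$$

Consider a round in $G$ with first half $Q_0$. Define its trend by
$$\mu=\sum_{Q_0\subseteq Q\subseteq G}\alpha_Q\xi_Q\in[-1,1].$$
Rewards on $Q_0$ equal $1$. Independently across rounds, the prior chooses one of two forms for the second half, each with probability $1/2$.

1. All $n$ rewards equal one prescribed sign, drawn with mean $\mu$. The bit starts with mean zero, and all $\delta_t$ are zero.
2. An index $i$ is drawn uniformly from $[n]$. The first $i-1$ rewards are $1$, the $i$th equals the current bit, and the rest are $-1$. The vector $(\varsigma,(\delta_t)_{t\in Q_0})$ is drawn as in Definition 1. The bit starts with mean $\varsigma\,\xi'_G\,\gamma^{n-i+1}$.

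Finally, the prior draws independent fair signs $\epsilon_t$ and relabels the first state coordinate as $\epsilon_tB_t$. This preserves the class and the GATE. The observed first coordinates become fair signs independent of $\omega$, the rewards and all $\xi,\xi'$. They can therefore be ignored.

**The law of the rewards.** Condition on $\omega$ and all $\xi,\xi'$. The rounds are then independent. In the second form, the bit is read after $n+i-1$ transitions. By Definition 1, its mean given $i$ is $nh_G\varphi(\theta_{Q_0})$, whatever the value of $i$.

In both forms, the second half consists of a run of ones followed by a run of minus ones. Each of the $n-1$ nonconstant patterns arises from two consecutive values of $i$, with opposite values of the bit. It therefore has probability $1/(2n)$. The two constant patterns have probabilities
$$\tfrac14\Big(1+\tfrac1n\pm\big(\mu+h_G\varphi(\theta_{Q_0})\big)\Big).$$

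Set $f_Q=\varphi(\theta_Q)-\varphi(\theta_{Q^+})$ for $Q\subsetneq G$, and $f_G=\varphi(\theta_G)$. Define
$$O_Q=\alpha_Q\xi_Q+h_Gf_Q.$$
By telescoping, $\mu+h_G\varphi(\theta_{Q_0})=\sum_{Q_0\subseteq Q\subseteq G}O_Q$. Hence, given $\omega$ and $O=(O_Q)$, the data are independent of $(h_G)$.

**The estimand.** In each round at most one reward depends on the assignments, and it contributes at most $1$ in absolute value to $T\tau$. Given all $\xi,\xi'$, these contributions are independent, with mean $nh_G(\varphi(0)-\varphi(1))/2$. Therefore
$$\tau^*=\frac{N(\varphi(0)-\varphi(1))}{4T}\sum_Gh_G$$
satisfies $\mathbb E(\tau-\tau^*)^2\le1/(2T)$.

Given $\omega$, the pairs $(h_G,(O_Q)_{Q\subseteq G})$ are independent across $G$. It follows that
$$2R(\mathcal D;H,\kappa)+\frac1T\ \ge\ \mathbb E\operatorname{Var}(\tau^*\mid\omega,O)\ \ge\ \frac{N^2}{64T^2}\sum_G\mathbb E\operatorname{Var}(h_G\mid\omega,O).\tag{11}$$

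**The posterior variance.** We use the van Trees argument (Gill and Levit 1995). Fix $\omega$ and $G$. The joint density $p$ of $h=h_G$ and $(O_Q)_{Q\subseteq G}$ is continuously differentiable with compact support. Integration by parts gives $\mathbb E[(\widehat h-h)\,\partial_h\log p]=1$ for the posterior mean $\widehat h$.

The density $\cos^2(\pi u/2)$ has Fisher information $\pi^2$. The score $\partial_h\log p$ is thus a sum of independent centered terms, with total variance
$$\pi^2\Big(\eta^{-2}+\sum_Q\frac{f_Q^2}{\alpha_Q^2}\Big)\le49\pi^2\,\frac Nn\,\big(\mathcal E_n(G)+\zeta\big).$$
The two terms of $\zeta$ account for $Q=G$ and for $\eta^{-2}$, respectively. By Cauchy–Schwarz,
$$\mathbb E\big[\operatorname{Var}(h_G\mid\omega,O)\mid\omega\big]\ge\frac{cn}{N(\mathcal E_n(G)+\zeta)}.$$
Substitute this into (11). The sum there has $T_0/N\ge T/(2N)$ terms, which gives the claim. ∎

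## Appendix D. Proof of Lemmas

### D.1 Proof of Lemma 1

Let $u$ be the supremum over periods of the expected number of active blocks containing that period. A block has a host with probability at most $u$. A block of scale $i$ is therefore active with probability at most $p_i(\beta+u)$. Each period lies in at most four blocks of each scale, so $u\le(\beta+u)/2$. Thus $u\le\beta$.

A block's intensity is independent of its own activity. Summing over the possible hosts of $I$ gives
$$\mathbb E[1/\lambda_I]\le\beta^{-1}+\beta\,\mathbb E_q[\rho^{-1}].$$

Put $k=k_j$. Let $S_i$ be the contribution of $I=(ik,(i+4)k]$ to $T\widehat\tau_j$, with $S_i=0$ if $I$ is inactive. The variable $U_I$ and the four coins that determine eligibility are independent of $(\mathcal F_{(i-3)k},\lambda_I)$. Hence $\mathbf 1\{I\text{ active}\}/(e_j\lambda_I)$ has conditional mean $1$ given $\mathcal F_{(i-3)k}$. Its second moment is $\mathbb E[1/\lambda_I]/e_j$.

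Since $\mathcal F_{(i-3)k}\subseteq\mathcal G_I$, condition (5) and the bound on the rewards give
$$\Big|\mathbb E[S_i\mid\mathcal F_{(i-3)k}]-\sum_{t\in I^\circ}\tau_t\Big|\le b|I^\circ|,\qquad\mathbb ES_i^2\le\frac{8M^2k^2V}{p_j}.$$

The variable $S_i$ is $\mathcal F_{(i+4)k}$-measurable. The differences $S_i-\mathbb E[S_i\mid\mathcal F_{(i-3)k}]$ are therefore orthogonal when their indices differ by at least $7$. At most $T/k$ of them are nonzero, so their sum has second moment at most $CM^2VkT/p_j$.

The sets $I^\circ$ partition $[T]$ apart from its first $3k$ periods. Those periods contribute at most $2M\min\{1,3k/T\}\le2M\sqrt{3k/T}$ to $\tau$ in absolute value. Since $V\ge1$, the triangle inequality gives the result. ∎

### D.2 Proof of Lemma 2

Let $\epsilon=1/(4m^2)$. Let $\rho_0,\dots,\rho_m$ be the extrema of the Chebyshev polynomial of degree $m$, rescaled to $[\epsilon,1]$. Let $c_i$ be the value at $0$ of the $i$th Lagrange basis polynomial for these nodes. Then $\sum_ic_iP(\rho_i)=P(0)$ whenever $\deg P\le m$.

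The $c_i$ alternate in sign, as do the values $\pm1$ of the Chebyshev polynomial at the nodes. So $\Lambda=\sum_i|c_i|$ equals the modulus of that polynomial at $0$:
$$\Lambda=\cosh\Big(m\operatorname{arcosh}\frac{1+\epsilon}{1-\epsilon}\Big)=\cosh\Big(2m\operatorname{artanh}\frac1{2m}\Big)\le\cosh(\log3)=\frac53.$$
Take $q(\{\rho_i\})=|c_i|/\Lambda$ and $w(\rho_i)=\Lambda\operatorname{sign}(c_i)$. ∎

### D.3 Proof of Lemma 3

Since $\sum_{i\ge0}2^{-i/2}<4$, every $\varphi$ satisfies
$$\sum_{n\ge n_0}\mathcal E_n(G)\le4\sum_{Q\subsetneq G,\ |Q|\ge n_0}\frac{|Q|}{|G|}\big(\varphi(\theta_Q)-\varphi(\theta_{Q^+})\big)^2.\tag{12}$$

**(a)** With probability $1/2$, take $\varsigma=1$ and all $\delta_u=0$. Otherwise take $\varsigma=-1$, set $\delta_u=\delta$ at one uniformly chosen $u$, and set the others to zero. The expectation in Definition 1 is then $\delta\theta/2$.

For $n_0=1$, the sum on the right of (12) is the variance of $1-Z_t$ for $t$ uniform in $G$, by orthogonality of martingale increments. This variance is $\theta_G(1-\theta_G)$.

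**(b)** Define a polynomial $\mathcal K$ of degree $2m-2$ by
$$\mathcal K(\cos^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^4.$$
The ratio $\sin m\vartheta/\sin\vartheta$ is a Chebyshev polynomial of the second kind in $\cos\vartheta$. By the three-term recurrence, its coefficients have absolute sum at most $3^m$. Those of $\mathcal K$ therefore have absolute sum at most $81^m/m^4$.

On $[0,1]$ we have $0\le\mathcal K(y)\le\min\{1,(m^2(1-y))^{-2}\}$. Also $\mathcal K(y)\ge(2/\pi)^4$ when $1-y\le m^{-2}$, so $\int_0^1\mathcal K\ge c/m^2$. Let
$$P(y)=\frac{\int_0^y\mathcal K}{\int_0^1\mathcal K}=\sum_{i<2m}b_iy^i,\qquad\varphi(\theta)=P(e^{-\kappa\theta})\quad(\theta\ge0).$$
Then $\varphi$ decreases from $\varphi(0)=1$ to $\varphi(\infty)=0$, and $\sum_i|b_i|\le C\,81^m$.

To realize $\varphi$, draw $i$ with probability proportional to $|b_i|$. Take $\varsigma=\operatorname{sign}(b_i)$ and, for every $u$,
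$$\delta_u=1-e^{-i\kappa/n}\le2m\kappa/n\le\delta.$$
This gives $a=1/\sum_i|b_i|$. Any smaller $a$ is obtained by scaling $\varsigma$.

Next put $x=\kappa\theta$. Using $1-e^{-x}\ge x/(1+x)$,
$$|\varphi'(\theta)|\le\frac{Cd\,e^{-x}}{(1+m^2(1-e^{-x}))^2}\le\frac{Cd\,e^{-x}(1+x)^2}{(1+d\theta)^2}\le C|\psi'(\theta)|.$$
Integrating over $[1,\infty)$ gives $\varphi(1)\le C/d$. Integrating between any $\theta,\theta'\ge0$ gives
$$(\varphi(\theta)-\varphi(\theta'))^2\le\frac{Cd^2(\theta-\theta')^2}{(1+d\theta)(1+d\theta')^2}=C\big[\psi(\theta)-\psi(\theta')-\psi'(\theta')(\theta-\theta')\big].$$

Insert this in (12) with $\theta=\theta_Q$ and $\theta'=\theta_{Q^+}$. The linear terms cancel between siblings. The remaining terms telescope to a constant times
$$\sum_{Q\subset G,\ |Q|=n_0}\frac{|Q|}{|G|}\,\psi(\theta_Q)-\psi(\theta_G).$$
Dropping the last term proves the claim. ∎
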